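# The First Lag of a Stable Long-Context System Takes Quasi-Polynomially Many Steps to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data is needed to identify the first matrix of a strictly stable linear autoregression in dimension $d$ whose context is too long to be learned in full. Given $N$ trajectories started from rest, with $\ln d\le N\le d^{1-\eta}$, the length required for constant Frobenius error is $(d/N)^{(1/2+o(1))\log_2\ln d}$. The sample complexity is thus superpolynomial, although the noise is isotropic and the system is well conditioned. At polynomial lengths we find a staircase: the minimax error stalls at an integer power of the gain, which we compute exactly. As a consequence, the context-independent rate stated for misspecified models by Yüksel, Even and Flammarion (2025) cannot be attained by any estimator.

## 1 Introduction

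Linear system identification asks for the parameters of a linear recursion, given some of its trajectories. In the long-context version of the problem, one observes $N$ trajectories of length $T$ from

$$x_t=\sum_{i=1}^pA_ix_{t-i}+\xi_t,\qquad x_t\in\mathbb R^d.\tag{1}$$

Each coordinate is a regression on $pd$ variables, so fitting the full model takes at least $pd$ observations. When $p$ is large, a natural fallback is to learn only the first few matrices.

Yüksel, Even and Flammarion (2025), henceforth YEF, ask whether this is statistically cheaper. Their Theorem 4.3 states that, for strictly stable systems, least squares with a short context $p'$ recovers $A_1,\dots,A_{p'}$ with squared Frobenius error $\tilde O(p'd^2/(N(T-p)))$. That estimator has an omitted-variable bias (Section 5), but a better one might remove it. Can some estimator achieve the stated rate? If none can, what does an unlearnable context cost?

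We answer both questions for $A_1$, in three results.

**(i)** For unrestricted context, the trajectory length needed to learn $A_1$ is quasi-polynomial in $d$. The upper and lower bounds have the same leading constant in the exponent.

**(ii)** For finite $p$ and $NT\le pd$, we give non-asymptotic upper and lower bounds on the minimax risk. Both are governed by a single recursion for effective sample sizes.

**(iii)** In polynomial regimes with $NT\le(pd)^{1-\eta}$, no estimator of $A_1$ is consistent. Away from a discrete set of thresholds, the limiting error has order $\rho^k$, where $\rho$ is the gain and $k$ is explicit.

## 2 Related works

Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) give finite-sample guarantees for first-order systems, and Tu et al. (2024) study how rates depend on the number of trajectories relative to the dimension. Tsiamis and Pappas (2021) obtain exponential lower bounds when the noise excites the state poorly. That mechanism is absent here. The classical theory of infinite-order autoregressions (Lewis and Reinsel, 1985) fixes the dimension and requires the omitted tail to be negligible.

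The closest work concerns dense regression with independent samples and unknown covariance. Verzelen and Gassiat (2018) show that not knowing the covariance narrows the range in which explained variance can be estimated. With $n$ samples and $P$ well-conditioned features, Kong and Valiant (2018) construct estimators of degree $k$ with geometrically small bias and variance of order $P^{k-1}/n^k$. They also prove corresponding lower bounds. Lu (2026) finds the minimax rate for one coefficient when $P/n$ is a constant above one.

These lower bounds do not transfer to (1). The regressors are generated by the unknown system, and the early part of a trajectory is unaffected by long lags. A hard instance must therefore conceal $A_1$ at every time scale at once, and the resulting rates are different.

Our estimator borrows the polynomial debiasing of Kong and Valiant, and it truncates products in the spirit of Robins et al. (2008). Its initialization is a statistical analogue of Newton's method for spectral factorization (Wilson, 1972). The new ingredients are the use of shrinking initial segments and a recursive prior that matches them.

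## 3 Problem setting

Let $U(z)=\sum_hU_hz^h$ be a function on the unit circle with real matrix coefficients. We write $U^*$ for its pointwise adjoint, $\|U\|_\infty$ for the supremum of its operator norm, and $\|U\|_F^2=\sum_h\|U_h\|_F^2$. The letters $c,C$ denote positive universal constants, and $c_k,C_k$ depend only on $k$.

### 3.1 Data generation process

As in YEF, the trajectories are independent and start from rest, so $x_t=0$ for $t\le0$. The noise is i.i.d. $\mathcal N(0,I_d)$. For $\rho\in(0,1)$ and $1\le p\le\infty$, let

$$\mathcal A_p(\rho)=\Big\{A(z)=\sum_{i=1}^pA_iz^i:\ \|A\|_\infty\le\rho\Big\}.$$

The prediction operator $M_{\boldsymbol A}$ of YEF is a finite Toeplitz section of $A$, so $\|M_{\boldsymbol A}\|_{\rm op}\le\rho$ on this class. The transfer function from noise to state is $L=(I-A)^{-1}=I+X$. Its first coefficient is $X_1=A_1$.

### 3.2 Minimax risk

Define $R_p=R_p(N,T,d,\rho)$ by

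$$R_p^2=\inf_{\hat A_1}\ \sup_{A\in\mathcal A_p(\rho)}\ \frac1d\,\mathbb E\|\hat A_1-A_1\|_F^2 .$$

The zero estimator gives $R_p\le\rho$. Let $T^\star$ be the least $T$ with $dR_\infty^2\le1$. This is the length needed for unit Frobenius error when the context is unrestricted.

### 3.3 Effective sample sizes

Put $K=d/N$. Suppose that $p\le T$ and $NT\le pd$, so that $K\ge1$. Set $n_1=NT$ and, for $j\ge2$,

$$n_j=\max\Big\{\frac{n_an_b}{pd},\ \sqrt{\frac{n_an_b}{K}}\Big\},\qquad a=\lfloor j/2\rfloor,\quad b=\lceil j/2\rceil.\tag{2}$$

We will see that $n_j$ is the sample size that remains after the bias has been removed up to order $\rho^j$. For $p=T$, the solution is

$$n_j=NT\,K^{-\frac12\operatorname{lg}j},\tag{3}$$

where $\operatorname{lg}$ equals $\log_2$ at powers of two and is linear between them.

## 4 Identification of the first lag

For a first-order system, $NT$ of order $d^2$ gives constant Frobenius error. With unrestricted context, no polynomial in $d$ suffices.

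**Theorem 4.1.** Fix $\rho,\eta\in(0,1)$. As $d\to\infty$, uniformly over $\ln d\le N\le d^{1-\eta}$,

$$T^\star=(d/N)^{\frac12\log_2\ln d\,+\,O(\ln\ln\ln d)} .$$

Moreover, for every $1\le N\le d^{1-\eta}$, there is an even length $T$ of this form at which $dR_{T/2}^2\ge d^{1-o(1)}$.

At that length, no estimator improves on the zero estimator by more than a factor $d^{o(1)}$. This holds for every fixed gain, however small.

**Finite context.** The theorem rests on two non-asymptotic bounds. Both assume $p\le T$ and $NT\le pd$.

**Theorem 4.2.** Let $k\ge1$. If $\min\{p,n_k/N\}\ge16k^3$ and $d\ge Ck^3\ln(Td/\rho)$, then

$$R_p\ge(2k)^{-Ck}\min\big\{\rho^k,\ \sqrt{d/n_k}\big\}.$$

**Theorem 4.3.** Let $k\ge1$. If $\rho\le1/2$, $N\ge k$ and $n_k\ge2kN$, then

$$R_p\le C_k\rho^{k+1}+(Ck^2\ln T)^{2k}\sqrt{d/n_k}.$$

The estimator is an explicit polynomial of degree $k$ in empirical autocovariances.

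**The staircase.** When all parameters are polynomial in $d$, the two bounds meet.

**Corollary 4.1.** Let $d\to\infty$ with $\rho$ fixed and $p\le T$. Suppose that $\log_dN$, $\log_dT$ and $\log_dp$ have finite limits, and that $\log_dp$ and $\log_d(pd/(NT))$ have positive limits. Then $y_j=\lim\log_dn_j$ exists for every $j$, and there is a least $k$ with $y_k<1$. For this $k$,

$$\liminf R_p\ge c_k\rho^k .$$

If in addition no $y_j$ equals $1$ and $N\ge k$, then $\limsup R_p\le C_k\rho^k$.

For example, let $p\asymp T=K^\tau$. By (3), $k$ is the least integer with $1+\frac12\operatorname{lg}k>\tau$.

| $\tau$ | $(0,1)$ | $(1,\frac32)$ | $(\frac32,\frac74)$ | $(\frac74,2)$ | $(2,\frac{17}8)$ | $\cdots$ | $(\frac{19}8,\frac52)$ |
|---|---|---|---|---|---|---|---|
| order of $R_p$ | $\rho$ | $\rho^2$ | $\rho^3$ | $\rho^4$ | $\rho^5$ | $\cdots$ | $\rho^8$ |

The exponent $k$ grows like $4^\tau$.

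## 5 Discussion

**The misspecification rate.** Theorem 4.3 of YEF already fails for the scalar system $A_1=A_2=1/4$. First-order least squares converges there to the lag-one correlation $A_1/(1-A_2)=1/3$. The invalid step is in their Corollary C.4, where an operator norm is pulled out of a trace with no definite sign.

Corollary 4.1 shows that changing the estimator cannot repair the statement. For fixed $p'$ and rank $r=d$, the class $\mathcal A_p(\rho)$ satisfies their assumptions with $D=1$, $D'\le(p'+1)\rho/(1-\rho)$ and bounded condition number. Take $N=1$ and $T=2p=2d^3$. Their rate would make the error vanish in probability, uniformly over the class. Projecting the estimate onto the unit operator-norm ball would then give $R_p\to0$, contradicting the corollary.

**One lag versus all lags.** Our results do not contradict the well-specified bound of YEF. That bound makes the normalized error of all $p$ matrices vanish once $N(T-p)$ exceeds $pd$ by logarithmic factors. By Corollary 4.1, asking only for $A_1$ saves no polynomial factor in this threshold.

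**Starting from rest.** The first branch of (2) alone gives $n_k=(NT)^k/(pd)^{k-1}$, which is the law of Kong and Valiant. The second branch comes from the initial condition: the first $t$ steps of a trajectory involve only $t$ lags. For $p=T$, it lowers the cost of debiasing to order $k$ from $K^{k-1}$ to about $K^{\frac12\log_2k}$.

**Scope.** The lower bounds hold for a single trajectory and apply to any set of lags containing the first. The upper bounds concern $A_1$, assume a known noise variance, and split the trajectories into batches. The constants on each step of the staircase depend on $k$.

## 6 Conclusion

A long context cannot be ignored at polynomial cost when there are polynomially fewer trajectories than dimensions, even under strict stability. The recursion (2) measures the cost, and it yields both the staircase and the quasi-polynomial sample complexity. Two questions remain. Do the upper bounds hold for a single trajectory? And what is the sharp rate when $NT$ is a constant multiple of $pd$?

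## Organization of the Appendix

- Appendix A explains where (2) comes from.
- Appendix B collects the tools.
- Appendices C and D prove Theorems 4.2 and 4.3.
- Appendix E deduces Theorem 4.1 and Corollary 4.1.

## A Sketch of proof

The lag-$h$ autocovariance computed on the first $t$ steps has mean

$$X_h+\sum_{i\ge1}(1-i/t)_+X_{i+h}X_i^\top$$

and entrywise variance of order $1/(Nt)$. Suppose we subtract the quadratic term using independent estimates of $X$ with variances $1/n_a$ and $1/n_b$. The variance becomes

$$\frac1{Nt}+\frac{\min\{t,p\}\,d}{n_an_b}.$$

Optimizing over $t$ gives (2).

The lower bound reverses this argument. To conceal a perturbation $S$ of the spectral density, we feed unused noise coordinates through a random filter $G+G'$. The cross-covariance of $G$ and $G'$ is chosen to cancel $S$ on average, so perturbations of sizes $\rho^a$ and $\rho^b$ conceal one of size $\rho^{a+b}$. We then conceal those two in the same way, using longer filters.

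A long filter is hard to learn but leaves a long transient, and this trade-off again gives (2). We make it rigorous by tracking all derivatives, up to order $2k$, of the expectation of an arbitrary test.

## B Preliminary tools

### B.1 The recursion

Put $t_j=\min\{p,n_j/N\}$.

**Lemma B.1.** The sequence $(n_j)$ is non-increasing and log-convex. For $j\ge2$ and $a,b$ as in (2),

$$n_an_b=n_jt_jd,\qquad n_j\ge n_{j-1}/\sqrt K,\qquad n_j\ge n_a/K .$$

If $p=T$, then (3) holds.

*Proof.* Let $g_0=0$, $g_j=\ln(pd/n_j)$ and $\psi(g)=\min\{2g,\ g+\frac12\ln K\}$. Let $\bar g$ interpolate $(g_j)$ linearly. Then (2) reads $g_j=\psi(\bar g(j/2))$. This also holds for $j=0,1$, since $0\le g_1\le\ln K$.

Let $j\ge2$. If $\bar g$ is concave and non-decreasing on $[0,j-1]$, then so is $\psi(\bar g(\cdot/2))$ on $[0,j]$. Induction gives the first claim.

The first branch of (2) is the larger one exactly when $n_j\ge Np$, counting ties. This gives the identity. Next, $n_j\ge n_b/\sqrt K\ge n_{j-1}/\sqrt K$. Since $b\le a+1$, it follows that $n_j\ge n_a/K$.

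If $p=T$, then $g_1=\ln K$, so the second branch is always active. Now (3) follows from $\operatorname{lg}j=1+(\operatorname{lg}a+\operatorname{lg}b)/2$. ∎

### B.2 Functions on the circle

Let $\mathrm{Toep}_\ell(U)=(U_{s-t})_{s,t\le\ell}$ and $\mathrm{Hank}(U)=(U_{s+t-1})_{s,t\le T}$. Both have operator norm at most $\|U\|_\infty$. We have $\|\mathrm{Toep}_\ell(U)\|_F\le\sqrt\ell\,\|U\|_F$, and the same bound holds for $\mathrm{Hank}(U)$ if $\deg U\le\ell$.

Integrals over the circle use the uniform probability measure. Define

$$|U|_q=\Big(\frac1d\int\operatorname{Tr}(U^*U)^{q/2}\Big)^{1/q},\qquad|U|_\infty=\|U\|_\infty .$$

These norms satisfy Hölder's inequality. We use three classical facts.

1. Multiplying the coefficients $U_h$ by $(1-|h|/\ell)_+$, or by $r^{|h-h_0|}$ with $0<r<1$, does not increase $|U|_q$. These operations are convolutions with a Fejér kernel and a modulated Poisson kernel.
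2. Let $\Pi$ keep the strictly positive powers of $z$. For $1<q<\infty$, we have $|\Pi U|_q\le\beta_q|U|_q$ with $\beta_q$ independent of $d$ (see Pisier and Xu, 2003). If $U$ has no powers below $-T$ and $T\ge2$, the same holds for $q=\infty$ with $\beta_\infty=C\ln T$, by the bound on the Dirichlet kernel.
3. If $W$ is Hermitian and bounded above and below by positive multiples of $I$, then $W=\tilde L\tilde L^*$ for a unique $\tilde L$ such that $\tilde L^{\pm1}$ are bounded and analytic in the disk and $\tilde L(0)\succ0$ (Wiener and Masani). By uniqueness, $\tilde L$ has real coefficients if $W$ does.

### B.3 Gaussian expectations

The density $\varphi_\Sigma$ of $\mathcal N(0,\Sigma)$ satisfies the heat equation (Price, 1958)

$$\partial_\Sigma\varphi_\Sigma[U]=\tfrac12\sum_{i,j}U_{ij}\,\partial_i\partial_j\varphi_\Sigma.\tag{4}$$

Write $\|\cdot\|_{\rm HS}$ for the Euclidean norm of a tensor.

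**Lemma B.2.** Let $|f|\le1$ and $\Psi(\Sigma)=\int f\varphi_\Sigma$. If $\Sigma\succeq I/2$, then $\|\nabla^r\Psi(\Sigma)\|_{\rm HS}\le(2r)^r$ for all $r\ge1$.

*Proof.* By (4), $\nabla^r\Psi$ is a restriction of $2^{-r}\int f\,\nabla^{2r}\varphi_\Sigma$. This integral is $(\Sigma^{-1/2})^{\otimes2r}$ applied to the Hermite coefficient $\mathbb E[f(\Sigma^{1/2}g)\,\mathrm{He}_{2r}(g)]$, where $g$ is standard Gaussian. By Bessel's inequality, that coefficient has norm at most $\sqrt{(2r)!}$. ∎

We also use three standard bounds (Vershynin, 2018).

- A standard Gaussian $m'\times m$ matrix has norm above $\sqrt{m'}+2\sqrt m$ with probability at most $e^{-m/2}$.
- An $m\times m$ matrix of independent signs has norm at most $C\sqrt m$ with probability at least $0.99$.
- (Hanson–Wright) $\mathbb P(|g^\top Mg-\operatorname{Tr}M|>t)\le2\exp(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|_{\rm op}\})$.

## C Proof of Theorem 4.2

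### C.1 A family of systems

Let $m=\lfloor d/(k+1)\rfloor\ge d/(4k)$ and $\epsilon=\rho/(4k)$. Let $E_0,\dots,E_k\in\mathbb R^{d\times m}$ embed consecutive blocks of coordinates. Consider

$$L=I+X,\qquad X=\sum_{v=1}^kH_vE_v^\top,\qquad H_v=\sum_{i=1}^{\ell_v}H_{v,i}z^i,$$

where $H_v$ has size $d\times m$ and its nonzero rows lie in blocks $0,\dots,v-1$. Take $\ell_1=1$ and $H_1=E_0\Theta z$, with $\Theta\in\mathbb R^{m\times m}$.

Suppose that $\|H_v\|_\infty\le\epsilon$ for all $v$ and $\sum_v\ell_v\le p$. Then $A=I-L^{-1}=X-X^2+\cdots$ has $\|A\|_\infty\le\rho$. Since $E_u^\top H_v=0$ unless $u<v$, every nonzero product uses each $H_v$ at most once. Hence $A\in\mathcal A_p(\rho)$, and $E_0^\top A_1E_1=\Theta$.

Write

$$\sigma_v(H)=HE_v^\top+E_vH^*,\qquad\mathcal Q(H)=\mathrm{Hank}(H)\,\mathrm{Hank}(H)^\top .$$

The covariance of a trajectory is the stationary covariance minus the contribution of the noise at times $t\le0$. Since the $E_v$ are mutually orthogonal, it equals

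$$\Sigma=I+\mathrm{Toep}_T\Big(\sum_v\big[\sigma_v(H_v)+H_vH_v^*\big]\Big)-\sum_v\mathcal Q(H_v).\tag{5}$$

### C.2 The prior

**The tree.** Build a binary tree whose root has label $k$. A node of label $j\ge2$ has a left child of label $a=\lfloor j/2\rfloor$ and a right child of label $b=\lceil j/2\rceil$. The tree has $k$ leaves and height $\lceil\log_2k\rceil$. Number its internal nodes $2,\dots,k$, with parents before children.

For an internal node $v$ of label $j$, set

$$\ell_v=4^{1+\mathrm{depth}(v)}\lfloor t_j/(16k^3)\rfloor .$$

Then $t_j/(8k^3)\le\ell_v\le t_j/(4k)$, so $\sum_v\ell_v\le p$. Each $\ell_v$ is at least four times that of its parent, where the parent of the root is taken to be the index $1$.

Every node receives an *input*. If its parent is $v$, the input is a self-adjoint trigonometric polynomial of degree at most $\ell_v$, supported in blocks $0,\dots,v$. At a node of label $j$ we require the input to have sup norm below $\epsilon_j$, where

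$$\epsilon_1=\epsilon,\qquad\epsilon_j=\epsilon^j\gamma^{3-2j}\quad(j\ge2),\qquad\gamma=2\cdot140^2k .$$

The ratio $\gamma\epsilon_j/\epsilon_b$ equals $\epsilon$ for $j=2$ and $\epsilon^a\gamma^{1-2a}$ for $j\ge3$. Since $b\le2a$, the numbers $\beta=\epsilon_b/(140\sqrt k)$ and $\alpha=2\epsilon_j/\beta$ satisfy

$$140\sqrt k\,\alpha=\gamma\epsilon_j/\epsilon_b\le\min\{\epsilon_a,\sqrt{\epsilon_b}\}.\tag{6}$$

Assume $\|\Theta\|_{\rm op}\le\epsilon_k/4$, and give the root the input $\sigma_1(H_1)+H_1H_1^*$. Then process $v=2,\dots,k$ in order, as follows.

**One step.** Let $v$ have label $j$ and input $S$, and put $\ell=\ell_v$. Define $\tilde S_h=S_h/(1-|h|/\ell)$, regarded as a $vm\times vm$ matrix. On polynomials of degree at most $D\le\ell/4$, the multiplier $|h|/\ell$ equals $\frac D\ell[1-(1-|h|/D)_+]$, so it has norm at most $1/2$. A Neumann series gives $\|\tilde S\|_\infty\le2\|S\|_\infty$.

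Draw $Y\in\mathbb R^{2\ell vm\times m}$ with independent centered Gaussian columns of covariance

$$\frac1{\ell m}\begin{pmatrix}\alpha^2I&0\\0&\beta^2I\end{pmatrix}+\mathcal C(S),\qquad\mathcal C(S)=-\frac1{2\ell m}\begin{pmatrix}0&\mathrm{Toep}_\ell(\tilde S)\\ \mathrm{Toep}_\ell(\tilde S)&0\end{pmatrix}.$$

This matrix is positive definite because $\|S\|_\infty<\alpha\beta/2$. Read the two halves of $Y$ as the stacked coefficients of polynomials $G$ and $G'$ with powers $1,\dots,\ell$. Pad them with zero rows and set $H_v=G+G'$. Give the left and right children the inputs

$$\sigma_v(G)\qquad\text{and}\qquad S+\sigma_v(G')+H_vH_v^*.\tag{7}$$

**The cutoff.** Put $\mathfrak n(Y)=k^{-1/2}\max\{\|G\|_\infty/\alpha,\ \|G'\|_\infty/\beta\}$. At a fixed point of the circle, the real and imaginary parts of $G/\alpha$ and $G'/\beta$ each have i.i.d. Gaussian entries of variance at most $1/m$. By Bernstein's inequality for polynomials, the sup norm is at most twice the maximum over $7\ell$ equally spaced points. Therefore

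$$\mathbb P(\mathfrak n(Y)>12)\le28Te^{-m/2}.\tag{8}$$

Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $\{\mathfrak n\le12\}$ and supported in $\{\mathfrak n\le14\}$. We can arrange that its partial derivatives of order $r\le4k$ are at most $(CkTd/\epsilon_k)^r$. To do so, convolve the indicator of $\{\mathfrak n\le13\}$ in every coordinate with $4k$ smooth bumps of half-width $\epsilon_k/(4kTd)$.

Continue with probability $\chi(Y)$. Otherwise *abort* and output $A=0$.

On the support of $\chi$, (6) gives $\|G\|_\infty\le\frac1{10}\min\{\epsilon_a,\sqrt{\epsilon_b}\}$ and $\|G'\|_\infty\le\epsilon_b/10$. Hence $\|H_v\|_\infty\le\epsilon$. The inputs (7) have norms at most $\epsilon_a/5$ and $\epsilon_j+\epsilon_b/5+\epsilon_b/25<\epsilon_b$, as required.

### C.3 Derivatives of a test

Fix a function $f$ of the data with $|f|\le1$. After step $v$, call a node *pending* if it has received an input but has not been processed. The *state* consists of the inputs $S_u$ of the pending nodes and the symmetric matrix $Q=\sum_{i\le v}\mathcal Q(H_i)$. We treat these as free variables on the open set $\Omega_v$ where the inputs obey their norm bounds and $\|Q\|_{\rm op}<v\epsilon$.

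By (5) and (7), the final state determines

$$\Sigma=I+\mathrm{Toep}_T\Big(\sum_uS_u\Big)-Q,$$

and $\Sigma\succeq I/2$ on all of $\Omega_k$. Let $F_k$ be the expectation of $f$ under $\mathcal N(0,\Sigma)^{\otimes N}$. Going backwards, define on $\Omega_{v-1}$

$$F_{v-1}(\text{state})=\mathbb E\big[\chi(Y)\,F_v(\text{next state})\big].$$

These functions are smooth and bounded by $1$.

Give node $u$ the weight $w_u=2^{\lceil\log_2k\rceil-\mathrm{depth}(u)}$, and give $Q$ the weight $1$. Call a mixed derivative *admissible* if the weights of its variables, counted with multiplicity, sum to at most $w_{\rm root}$. Its order is then below $2k$. For a node $u$ of label $j$, put

$$\nu_u=\Lambda^{2w_u-1}n_j,\qquad\Lambda=C_0k^8,$$

where $C_0$ is a large universal constant.

**Lemma C.1.** Consider an admissible derivative of $F_v$, of order $r_u$ in each $S_u$ and order $r_Q$ in $Q$. On $\Omega_v$, its Hilbert–Schmidt norm is at most $(\Lambda N)^{r_Q/2}\prod_u\nu_u^{r_u/2}$.

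*Proof.* The maps $S\mapsto I_N\otimes\mathrm{Toep}_T(S)$ and $Q\mapsto I_N\otimes Q$ have norms at most $\sqrt{NT}$ and $\sqrt N$. For $v=k$, the claim therefore follows from Lemma B.2 and $\Lambda\ge16k^2$.

Assume the claim for $v\ge2$. Derivatives of $F_{v-1}$ in variables other than $S=S_v$ pass directly to $F_v$. We carry them along and omit their factors. It remains to show that $r\ge1$ derivatives in $S$ cost at most $\nu_v^{r/2}$.

*Step 1: scales.* Let $\nu_-$ and $\nu_+$ belong to the left and right children of $v$, and put $\mu^2=\nu_v/\Lambda$. Lemma B.1 and the bounds on $\ell$ give

$$\Lambda N\ell\le\min\{\nu_+,\mu^2\},\qquad\nu_+\le\nu_-\le4km\mu^2,\qquad\nu_-\nu_+\le32k^4\ell m\mu^2.\tag{9}$$

The step creates two inputs and an increment of $Q$. Collect them in

$$\Phi(S,Y)=\big(\sigma_v(G),\ S+\sigma_v(G'),\ 0\big)+W(YY^\top),$$

where $W$ is the linear map with $W(YY^\top)=(0,\ H_vH_v^*,\ \mathcal Q(H_v))$. Give these triples the squared norm

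$$\nu_-\|\cdot\|_F^2+\nu_+\|\cdot\|_F^2+\Lambda N\|\cdot\|_F^2 .$$

Each coefficient of $H_vH_v^*$ is a sum along one block diagonal of the matrix $(H_{v,i}H_{v,i'}^\top)_{i,i'\le\ell}$. Also, $\mathcal Q(H_v)$ is a sum of $\ell$ truncated shifts of that matrix. These two operations have norms at most $\sqrt\ell$ and $\ell$. Using (9) and $\|H_v\|_\infty\le1$, we obtain on the support of $\chi$ the operator norm bounds

$$\|\partial_G\Phi\|\le C\sqrt{\nu_-},\quad\|\partial_{G'}\Phi\|\le C\sqrt{\nu_+},\quad\|W\|\le C\sqrt{\ell\nu_+},\quad\|\mathcal C\|\le\frac2{m\sqrt\ell}.\tag{10}$$

*Step 2: expansion.* By (4), differentiating $F_{v-1}$ in directions $s_1,\dots,s_r$ amounts to applying to the integrand the commuting operators

$$\mathcal D_i=\partial_S[s_i]+\frac12\sum_{x,y}\sum_{c=1}^m\mathcal C(s_i)_{xy}\,\partial_{Y_{xc}}\partial_{Y_{yc}} .$$

First consider the terms in which no derivative falls on $\chi$. The map $\Phi$ is quadratic, and its only nonzero second derivatives are

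$$\partial_{Y_{xc}}\partial_{Y_{yc'}}\Phi=\mathbf 1_{c=c'}\,W(e_xe_y^\top+e_ye_x^\top).\tag{11}$$

Draw the second summand of $\mathcal D_i$ as an edge with two ends. The chain rule sums over all ways of gluing some of the ends in pairs. A free end contributes a first derivative of $\Phi$, and a glued pair contributes (11). Each contribution fills one argument of a derivative of $F_v$.

The edges then form loops, paths, and cycles of length at least two. A loop and the explicit derivative $\partial_S[s_i]$ each fill one argument, so we add them and treat the sum as one component.

*Step 3: components.* A component with $q$ edges defines a linear map from the Euclidean tensor product of its $q$ direction spaces to a tensor power of the space of triples. We claim that this map has operator norm at most $(Ck^2\mu)^q$.

A *loop*, with its explicit derivative, gives $(0,s,0)+mW(\mathcal C(s))$. The second entry has coefficients $s_h-(1-|h|/\ell)\tilde s_h=0$. Only the third entry remains. Its norm is at most

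$$\sqrt{\Lambda N}\cdot2m\ell\,\|\mathcal C\|\,\|s\|_F\le4\mu\|s\|_F .$$

Along a *path*, (11) forces all column indices to agree. Up to a factor $C^q$, the map is therefore a composition of three operations:

1. form $\mathcal C(s_1)\otimes\dots\otimes\mathcal C(s_q)\otimes I_m$;
2. permute the tensor indices, which is an isometry;
3. apply $\partial_Y\Phi$ at the two free ends, and a symmetrization followed by $W$ at the $q-1$ junctions.

If $q=1$, one end differentiates $G$ and the other $G'$, because $\mathcal C$ is off-diagonal. Since $\|I_m\|_F=\sqrt m$, (9) and (10) bound the norm by $C\sqrt{\nu_-\nu_+/(\ell m)}\le Ck^2\mu$. If $q\ge2$, they bound it by

$$C^q\,\frac{\sqrt m\,\nu_-(\ell\nu_+)^{(q-1)/2}}{(m\sqrt\ell)^{q}}=C^q\sqrt{\frac{\nu_-\nu_+}{\ell m}}\cdot\frac{\sqrt{\nu_-}}m\Big(\frac{\sqrt{\nu_+}}m\Big)^{q-2}\le(Ck^2\mu)^q .$$

A *cycle* with $q\ge2$ edges has $q$ junctions, and the sum over the common column index gives a factor $m$. Its norm is at most

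$$C^qm\big(\sqrt{\nu_+}/m\big)^q\le\big(C\sqrt{\nu_+/m}\big)^q\le(Ck^2\mu)^q .$$

*Step 4: summation.* Each term composes a derivative of $F_v$ with the tensor product of its component maps. That derivative has at most $2r$ new arguments, each of weight at most $w_v/2$, so it is admissible. Each argument has three entries. By the induction hypothesis, its Hilbert–Schmidt norm in the weighted metric is at most $3^r$.

There are at most $(2r)^{2r}$ gluings, and $r<2k$. The total is therefore at most $(Ck^4\mu)^r$. This is at most $\frac12\nu_v^{r/2}$ when $C_0$ is large.

*Step 5: derivatives of the cutoff.* The remaining terms vanish unless $12<\mathfrak n(Y)\le14$. They involve at most $4k$ differentiations, in spaces of dimension polynomial in $Td$. Each differentiation costs at most $(Td)^C\Lambda^{4k}/\epsilon_k$, and the derivatives of $F_v$ that occur are again admissible. Their total norm is thus at most $\exp(Ck^2\ln(Td/\rho))$.

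By (8) and the assumption on $d$, their expectation has norm at most $\frac12$. All the scales $\nu_u$ and $\Lambda N$ are at least $1$, so this completes the induction. ∎

### C.4 From tests to estimation

We finish with Assouad's argument. Let $\Theta$ have independent entries uniform on $\{\pm\theta\}$, where

$$\theta=c\min\{\epsilon_k/\sqrt m,\ \nu_{\rm root}^{-1/2}\}.$$

Abort if $\|\Theta\|_{\rm op}>\epsilon_k/4$. For small $c$, this has probability at most $0.01$. Let $\mathcal E$ be the event that the construction never aborts. By (8), $\mathbb P(\mathcal E)\ge0.98$.

Fix an estimator and an entry $e$. Let $f\in\{\pm1\}$ be the sign of $(E_0^\top\hat A_1E_1)_e$. On the convex set $\|\Theta\|_{\rm op}\le\epsilon_k/4$,

$$\mathbb E[f\mathbf 1_{\mathcal E}\mid\Theta]=F_1\big(\sigma_1(H_1)+H_1H_1^*,\ \mathcal Q(H_1)\big).$$

By Lemma C.1 and $\Lambda N\le\nu_{\rm root}$, this function is $C\sqrt{\nu_{\rm root}}$-Lipschitz in $\Theta$. For small $c$, flipping $\Theta_e$ changes it by at most $0.1$ whenever both matrices lie in the convex set. They do so with probability at least $0.98$. Hence $\mathbb E[f\operatorname{sign}(\Theta_e)\mathbf 1_{\mathcal E}]\le0.07$, and

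$$\mathbb P\big(\mathcal E,\ f\ne\operatorname{sign}\Theta_e\big)\ge0.45 .$$

Summing over the entries gives $dR_p^2\ge0.45\,m^2\theta^2$. Since $\epsilon_k\ge(2k)^{-Ck}\rho^k$ and $\nu_{\rm root}\le\Lambda^{4k}n_k$, the theorem follows. ∎

## D Proof of Theorem 4.3

We prove a version for general transfer functions, which Appendix E also uses.

**Proposition D.1.** Let $p\le T$, $NT\le pd$, $N\ge k$ and $n_k\ge2kN$. Suppose the trajectories have transfer function $I+X$, with $X=\sum_{h\ge1}X_hz^h$ and $\|X\|_\infty\le\delta\le1$. Suppose also that either $p=T$, or $X$ is within $\delta^{k+1}$ in sup norm of a polynomial of degree at most $kp$. Put $\lambda=Ck^2\ln T$. Then there is an estimator with

$$\Big(\frac1d\,\mathbb E\|\hat X_1-X_1\|_F^2\Big)^{1/2}\le\min\{C_k,\lambda^{2k}\}\,\delta^{k+1}+\lambda^{2k}\sqrt{d/n_k}.$$

Theorem 4.3 follows by taking $\delta=2\rho$ and the polynomial $A+\dots+A^k$.

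### D.1 The estimator

Form $k$ disjoint batches of $N'=\lfloor N/k\rfloor$ trajectories. For the analysis, continue the trajectories indefinitely. Put $\ell_j=\lfloor n_j/(2kN)\rfloor\ge1$. On any batch, define for $h\ge1$

$$\hat\Gamma^{(j)}_h=\frac1{N'\ell_j}\sum_{\text{batch}}\ \sum_{t=1}^{\ell_j}x_{t+h}x_t^\top .$$

Define also the bilinear map

$$B_j(U,V)_h=\sum_{i\ge1}\omega_j(i)\,U_{i+h}V_i^\top,\qquad\omega_j(i)=\Big(1-\frac i{\ell_j}\Big)_+\Big[2\Big(1-\frac i{2kp}\Big)_+-\Big(1-\frac i{kp}\Big)_+\Big].$$

The bracket equals $1$ for $i\le kp$. The weights lie in $[0,1]$, and at most $2kt_j$ of them are nonzero.

Set $\hat X^{(0)}=0$. On an ordered list of $j$ batches, define

$$\hat X^{(j)}=\hat\Gamma^{(j)}-\sum_{i=1}^{j-1}B_j\big(\hat X^{(i)}-\hat X^{(i-1)},\ \hat X^{(j-i)}\big).\tag{12}$$

Here $\hat\Gamma^{(j)}$ uses the first batch. In the $i$-th summand, the two estimates in the first argument use the first $i$ and the first $i-1$ batches. The second argument uses the last $j-i$ batches, so the two arguments are independent.

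The output is $\hat X^{(k)}_1$. By induction, $\hat X^{(j)}_h$ involves only times up to $h+jT/(2k)$. The output therefore uses only observed data.

### D.2 Bias

Since $\mathbb E\,x_{t+h}x_t^\top=X_h+\sum_{i=1}^{t-1}X_{i+h}X_i^\top$, we have

$$\mathbb E\hat\Gamma^{(j)}=X+B_j(X,X)+\Delta_j,$$

where $\Delta_j$ accounts for the bracket in $\omega_j$. If $p=T$, then $\Delta_j=0$. In general, the bracket is a multiplier of norm at most $3$ that fixes polynomials of degree at most $kp$. Facts 1 and 2 of Section B.2 give, for $2\le q\le\infty$,

$$|\Delta_j|_q\le4\beta_q\delta^{k+2},\qquad|B_j(U,V)|_q\le3\beta_q|U|_{2q}|V|_{2q}.$$

Let $e_j=X-\mathbb E\hat X^{(j)}$, so that $e_0=X$. Taking expectations in (12) and telescoping gives

$$-e_j=\Delta_j+B_j(e_{j-1},e_0)+\sum_{i=1}^{j-1}B_j(e_{i-1}-e_i,\ e_{j-i}).$$

There are $2j-1$ bilinear terms $B_j(e_i,e_{i'})$. In each, either $i+i'=j-1$, or $i+i'=j$ with $i,i'\ge1$. Induction on $j\ge1$ yields

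$$|e_j|_q\le C_{j,q}\,\delta^{j+1}\quad(2\le q<\infty),\qquad\|e_j\|_\infty\le\lambda^{2j-1}\delta^{j+1}.\tag{13}$$

The second bound uses $\lambda\ge10k\beta_\infty$. In particular, $\|\mathbb E\hat X^{(j)}\|_\infty\le2\lambda^{2j-1}$.

### D.3 Variance

For a random sequence $U$, let $s(U)$ be the supremum of the standard deviation of $\langle Z,U\rangle$ over finitely supported $Z$ with $\|Z\|_F=1$. This is a seminorm.

For each trajectory, $\sum_{h,t}\langle Z_h,x_{t+h}x_t^\top\rangle$ is a quadratic form whose matrix has squared Frobenius norm $\ell_j$. The trajectory has covariance at most $4I$. Hence

$$s(\hat\Gamma^{(j)})^2\le\frac{32}{N'\ell_j}\le\frac{256k^2}{n_j}.$$

The matrix of the bilinear form $\langle Z,B_j(\cdot,\cdot)\rangle$ has squared Frobenius norm $d\sum_i\omega_j(i)^2\le2kt_jd$. For independent $U$ and $V$, split each into its mean and its centered part. This gives

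$$s(B_j(U,V))\le\sqrt{2kt_jd}\;s(U)s(V)+3s(U)\|\mathbb EV\|_\infty+s(V)\|\mathbb EU\|_\infty .$$

We claim that $s(\hat X^{(j)})\le\lambda^{2j-1}/\sqrt{n_j}$. By Lemma B.1, for $1\le i<j$ we have $n_i\ge n_j$ and, by log-convexity, $n_in_{j-i}\ge n_jt_jd$. If the claim holds below $j$, then (12) gives

$$\sqrt{n_j}\;s(\hat X^{(j)})\le16k+k\big(2\sqrt{2k}+16\big)\lambda^{2j-2}\le\lambda^{2j-1}.$$

Thus each of the $d^2$ entries of $\hat X^{(k)}_1$ has variance at most $\lambda^{4k}/n_k$. The normalized bias is at most $|e_k|_2$, which (13) bounds. This proves the proposition. ∎

## E Proof of Theorem 4.1 and Corollary 4.1

In this appendix, implicit constants may depend on $\rho$ and $\eta$, and $d$ is large.

### E.1 Reducing the gain

To use Proposition D.1 with growing $k$, we first filter the data so that the gain becomes small.

**Lemma E.1.** There is $J=O(\ln\ln\ln d)$ with the following property. Let $T=d^{2J+1}T'$, where $T'\ge2$ is an integer and $\ln T\le\ln^2d$. From $J$ trajectories of any $A\in\mathcal A_\infty(\rho)$, one can construct a real power series $M$ with $M_0=I$ such that, with probability at least $1-d^{-2}$,

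$$ML=I+X'\pmod{z^{T'}}\quad\text{for some }X'=\sum_{h\ge1}X'_hz^h\text{ with }\|X'\|_\infty\le(\ln d)^{-10}.$$

*Proof.* Call $P$ a *pilot of quality $\kappa$ at radius $r$* if $P^{\pm1}$ are bounded and analytic in the disk and $F(z)=P(z)L(rz)$ satisfies $I\preceq FF^*\preceq\kappa I$ on the circle. Put $r_i=1-d^{2i+1}/T$. The constant $(1+\rho)I$ is a pilot at radius $r_0$ of quality $(1+\rho)^2/(1-\rho)^2$. We improve the quality while passing from $r=r_i$ to $r_{i+1}=sr$.

*Step 1: a deterministic inequality.* Let $\pi_z$ be the Poisson kernel, and put

$$V(z)=\int FF^*\pi_z,\qquad\kappa'=\frac{(1+\kappa)^2}{4\kappa}.$$

Then

$$F(z)F(z)^*\preceq V(z)\preceq\kappa'F(z)F(z)^*.\tag{14}$$

The first inequality is Jensen's. For the second, apply Jensen's inequality to $F^{-1}$ and use $1/y\le(1+\kappa-y)/\kappa\le\kappa'/y$ on $[1,\kappa]$:

$$(F(z)F(z)^*)^{-1}\preceq\int(FF^*)^{-1}\pi_z\preceq\frac{(1+\kappa)I-V(z)}\kappa\preceq\kappa'V(z)^{-1}.$$

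*Step 2: estimating $V$.* Take a fresh trajectory, for now of infinite length. Put

$$y(\zeta)=\sqrt{1-r^2}\,P(\zeta)\sum_{t\ge0}x_{t+1}(r\zeta)^t=\sqrt{1-r^2}\,F(\zeta)\sum_{t\ge0}\xi_{t+1}(r\zeta)^t .$$

Then $\hat V(z)=\int yy^*\pi_z$ has mean $V(z)$.

For $|z|=s$, we have $\pi_z\le2/(1-s)$ and $1-s\ge(d^2-1)(1-r)$. So, for a unit vector $u$, the quantity $u^*\hat V(z)u$ is a nonnegative quadratic form in the noise, with trace at most $\kappa$ and operator norm at most $4\kappa/(d^2-1)$. By Hanson–Wright, it deviates from its mean by more than $d^{-1/4}$ with probability at most $2\exp(-cd^{3/2}/\kappa^2)$.

Take a union bound over a $\frac14$-net of $9^{2d}$ unit vectors and $T^2$ equally spaced points of $|z|=s$. Between neighboring points, the Poisson kernel changes by a factor $1+O(1/T)$. Thus $\|\hat V-V\|_{\rm op}=O(d^{-1/4})$ on this circle.

Now truncate the sum defining $y$ to the observed times. Since $\|P\|_\infty\le2\sqrt\kappa$ and $r^{2T}\le e^{-2d}$, the omitted part has expected squared $L^2$ norm $O(de^{-2d})$. By Markov's inequality and $\pi_z\le T$, the truncation changes $\hat V$ by $O(\sqrt Te^{-d/2})$, except with probability $O(de^{-d})$. Altogether, with probability at least $1-d^{-3}$,

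$$\sup_{|z|=s}\|\hat V(z)-V(z)\|_{\rm op}\le\varepsilon:=d^{-1/5}.$$

*Step 3: the next pilot.* Put $W(\zeta)=P(s\zeta)^{-1}\hat V(s\zeta)(P(s\zeta)^{-1})^*$. By (14) and $V\succeq I$,

$$(1-\varepsilon)\,LL^*(r_{i+1}\zeta)\preceq W(\zeta)\preceq(1+\varepsilon)\kappa'\,LL^*(r_{i+1}\zeta).$$

Factor $W=\tilde L\tilde L^*$ by Fact 3. Then $\sqrt{(1+\varepsilon)\kappa'}\,\tilde L^{-1}$ is a pilot at radius $r_{i+1}$ of quality $\kappa'(1+\varepsilon)/(1-\varepsilon)$.

We have $\kappa'-1\le\frac14\min\{\kappa-1,(\kappa-1)^2\}$. Hence the qualities stay bounded. After $J=O(\ln\ln\ln d)$ steps they fall below $1+\delta_0$, where $\delta_0=(\ln d)^{-13}$.

*Step 4: the filter.* Let $P$ and $F$ belong to the last pilot, at radius $r=1-1/T'$. We have

$$(1-|z|^2)^2F'(z)F'(z)^*\preceq V(z)-F(z)F(z)^*\preceq\delta_0^2I .$$

The first inequality follows from Parseval's identity at $z=0$, and elsewhere by a Möbius change of variable. The second follows from (14). Integrating along radii gives $\|F(z)-F(0)\|_{\rm op}\le\delta_0\ln T'$ for $|z|\le r$. Also $\|F(0)^{-1}\|_{\rm op}\le1$, by the maximum principle.

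Put $M(z)=P(0)^{-1}P(z/r)$ and $G=ML$, so that $G(z)=F(0)^{-1}F(z/r)$. Then $\|G(r^2\,\cdot)-I\|_\infty\le\delta_0\ln T'$. For $h\ge1$, define

$$X'_h=r^{-2T'}\,r^{2|h-T'|}\,r^{2h}G_h .$$

Then $X'_h=G_h$ for $h\le T'$. By Fact 1 and $r^{-2T'}\le16$, we get $\|X'\|_\infty\le16\delta_0\ln T'\le(\ln d)^{-10}$. ∎

### E.2 Proof of Theorem 4.1

*Upper bound.* Take

$$k=\lceil\ln d/\ln\ln d\rceil,\qquad T'=\big\lceil d^{22}(2K)^{\frac12\log_2k}\big\rceil,\qquad T=d^{2J+1}T'.$$

Construct $M$ by Lemma E.1. Apply it as a causal filter to the other $N-J\ge\max\{k,N/2\}$ trajectories. On the success event, their first $T'$ outputs have transfer function $I+X'$, and $A_1=X'_1-M_1$.

Apply Proposition D.1 conditionally on $M$, with length and context both equal to $T'$ and with $\delta=(\ln d)^{-10}$. Here $\lambda\le\ln^4d$. By (3) and $\operatorname{lg}\le\log_2$, we have $n_k\ge(N-J)d^{22}$. The normalized error is therefore at most

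$$(\ln d)^{-2k}+d^9\sqrt{d/d^{22}}\le2d^{-3/2}.$$

Project the estimate of $A_1$ onto the unit operator-norm ball. This does not increase the error, and the failure event now adds at most $4d\cdot d^{-2}$ to the squared Frobenius risk. So $T^\star\le T$. Since $K\ge d^\eta$, the length $T$ has the stated form.

*Lower bound.* Let $k=2^i$ be the largest power of two not exceeding $\ln d/(\ln\ln d)^2$. Take $p=\lceil K^{1+i/2}\rceil$ and $T=2p$.

Since $NT/(pd)=2/K\le K^{-1/2}$, the second branch of (2) is always active. Thus $n_k=NTK^{-i/2}\in[2d,4d]$. The conditions of Theorem 4.2 hold, and it gives

$$R_{T/2}\ge(2k)^{-Ck}\rho^k/2=d^{-o(1)}.$$

Finally, $R_\infty\ge R_{T/2}$, and $R_\infty$ is non-increasing in $T$. Hence $T^\star>T$, and this $T$ also has the stated form. ∎

### E.3 Proof of Corollary 4.1

The limits $y_j$ exist by (2). For some $\eta>0$ and large $d$, we have $K\ge pd/(NT)\ge d^\eta$. Hence $n_{2j}\le d^{-\eta/2}n_j$, and $y_j\to-\infty$.

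If $k=1$, then $n_k/N=T\to\infty$. If $k\ge2$, Lemma B.1 gives

$$n_k/N\ge n_{k-1}/(N\sqrt K)\ge d^{-o(1)}\sqrt K\to\infty .$$

So Theorem 4.2 applies. Since $d/n_k\to\infty$, it gives the lower bound.

For the upper bound, the zero estimator suffices if $k=1$ or $\rho>1/2$. Otherwise $y_{k-1}>1$, and Theorem 4.3 with index $k-1$ gives $R_p\le C_k\rho^k+o(1)$. ∎
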